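\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\proofname}{\normalfont\bfseries Proof}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\Rbar}{\overline{R}_m}
\newcommand{\mle}{\mathrm{mle}}

\begin{document}

\begin{center}
\textbf{Sharp radii for universal dominance by spherically symmetric Bayes estimators
of a normal mean with a bounded signal to noise ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_k$ be independent, suppose that
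$\|\theta\|/\sigma\le m$, and let the loss be $\|\delta-\theta\|^2/\sigma^2$. Kortbi and Marchand (2012)
showed that, if $m^2\le p/2$, then $X$ is dominated by the Bayes estimator for every prior under which
$\theta/\sigma$ is spherically symmetric and independent of $\sigma\sim\sigma^{l-1}d\sigma$, $l\le0$.
We determine how far this can be taken. For priors of this form, and for each $l<p+k$, the conclusion
holds if and only if $m^2\le p$. For the class of all priors that are spherically symmetric in $\theta$
and have a proper posterior, we find the supremum of the risks of the Bayes estimators, at every parameter
point and for all $(m,p,k)$. It is the risk of a preliminary test estimator, and it is approached by
proper boundary uniform priors. It follows that all of these Bayes estimators dominate $X$ if and only if
$m\le m_*$, the root of an explicit equation. We have $4p/5\le m_*^2<p$, and
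$p-m_*^2\sim\kappa p/\sqrt{3p+k}$ as $p+k\to\infty$, with $\kappa\approx0.390$. In particular, the familiar
condition $m\le\sqrt p$ no longer suffices for boundary uniform priors when the prior on $\sigma$ is
arbitrary. The whole class also dominates the maximum likelihood estimator if $m^2\le p^2/(7p+8)$.
As $p\to\infty$ with $p/(p+k)\to\tau$, the critical value of $m^2/p$ for that property is
$2/\{3+\tau+\sqrt{(1+\tau)(9+\tau)}\}$.
\par}

\section{Introduction}

\subsection{The model}

The data follow the canonical form of the normal linear model,
\begin{equation}\label{model}
X\sim N_p(\theta,\sigma^2I_p),\qquad S^2\sim\sigma^2\chi^2_k,\qquad\text{independent},
\end{equation}
where $p,k\ge1$. For a known $m>0$, the parameter lies in
\[
\Theta(m)=\{(\theta,\sigma):\ \sigma>0,\ \|\theta\|\le m\sigma\}.
\]
An estimator $\delta$ of $\theta$ is judged by its risk
$R((\theta,\sigma),\delta)=E\|\delta-\theta\|^2/\sigma^2$. It dominates another estimator if its risk is
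nowhere larger on $\Theta(m)$ and is somewhere smaller. A \emph{universal dominance} result asserts that
every member of a class of Bayes estimators dominates a benchmark. It guarantees an improvement however
badly the prior is chosen within the class. Our aim is to find the largest radius $m$ for which such a
guarantee can be given.

We write throughout
\[
n=p+k,\qquad c=\frac{m^2}{p},\qquad \lambda=\frac{\|\theta\|}{\sigma},\qquad
V=\|X\|^2+S^2,\qquad U=\frac{\|X\|^2}{V}.
\]

\subsection{The estimators and previous findings}

There are two benchmarks. The unbiased estimator $X$ has constant risk $p$. The maximum likelihood
estimator, obtained by Kortbi and Marchand (2012), is $\delta_{\mle}=h_{\mle}(U)X$, where
\begin{equation}\label{mle}
h_{\mle}(u)=\min\{1,g(u)\},\qquad g(u)>0,\qquad \frac{n}{m^2}\,g(u)^2+g(u)=\frac1u .
\end{equation}

A prior on $\Theta(m)$ that is spherically symmetric in $\theta$ can be described by writing
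$\theta=\alpha\sigma\omega$. Here $\omega$ is uniform on the unit sphere and independent of
$(\alpha,\sigma)$, which is distributed according to a nonzero measure $\pi$ on $[0,m]\times(0,\infty)$.
Let $\Pm$ be the set of those $\pi$, proper or not, for which the posterior always exists, that is,
\begin{equation}\label{class}
\int\sigma^{-n}e^{-v/(2\sigma^2)}\,\pi(d\alpha,d\sigma)<\infty\qquad\text{for all }v>0 .
\end{equation}
The Bayes estimator is $\delta_\pi=E[\theta\sigma^{-2}\mid X,S^2]/E[\sigma^{-2}\mid X,S^2]$.
We call $\pi$ \emph{boundary uniform} if it is concentrated on $\alpha=m$. We call it a \emph{power prior} if
\begin{equation}\label{power}
\pi(d\alpha,d\sigma)=\nu(d\alpha)\,\sigma^{l-1}d\sigma,\qquad l<n,
\end{equation}
for a probability measure $\nu$ on $[0,m]$. The boundary uniform power priors give the estimators
denoted $\delta_{BU,l}$ by Kortbi and Marchand (2012).

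When $\sigma$ is known, Marchand and Perron (2001) proved that the boundary uniform Bayes estimator
dominates the maximum likelihood estimator for $m\le\sqrt p$, and that all spherically symmetric Bayes
estimators do so for small enough $m$. Fourdrinier and Marchand (2010) enlarged the second range to
$m\le c_1(p)$, where $c_1(p)^2/p\to1/3$. By Hartigan (2004), the uniform prior on the ball improves on $X$
for every $m$.

For unknown $\sigma$, Kubokawa (2005) obtained Bayes improvements on $X$ when $p=1$. Kortbi and Marchand
(2012) treated general $p$. For $m\le\sqrt p$, they showed that $\delta_{BU,l}$ dominates $X$ when
$0\le l<n$, and that $\delta_{BU,0}$ dominates $\delta_{\mle}$ when $p\ge2$. They also gave a universal
dominance result for $m^2\le p/2$. In that range, $X$ is dominated by every estimator $h(U)X$ whose
multiplier lies between zero and that of $\delta_{BU,0}$, and hence by $\delta_\pi$ for every power prior
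with $l\le0$. We know of no later improvement of this radius, and of no universal result against
$\delta_{\mle}$ for unknown $\sigma$.

Our findings are as follows.
\begin{enumerate}
\item[\bf(i)] We compute $\sup_{\pi\in\Pm}R((\theta,\sigma),\delta_\pi)$ exactly
(Theorem \ref{envelope}). It is the risk of a preliminary test estimator $cX\,1\{V>v_0\}$, with $v_0$
depending on $(\theta,\sigma)$.
\item[\bf(ii)] All $\delta_\pi$, $\pi\in\Pm$, dominate $X$ exactly when $m\le m_*$, where
$4p/5\le m_*^2<p$ (Corollary \ref{radius}). Beyond $m_*$, dominance fails for a proper boundary uniform prior.
\item[\bf(iii)] For power priors with any $l<n$, and for the class of multipliers just described, the
exact radius is $\sqrt p$ (Theorem \ref{powerthm}).
\item[\bf(iv)] For universal dominance of $\delta_{\mle}$ over $\Pm$, we give a sufficient radius for
all $(p,k)$, and the sharp one as $p\to\infty$ (Theorem \ref{mlethm}).
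\end{enumerate}

Like Moors (1985), Marchand and Perron (2001) and Kortbi and Marchand (2012), we analyze a conditional
risk. Those authors condition on a maximal invariant and compare multipliers pointwise. We condition
instead on a version of the total sum of squares $V$. The new ingredient is a differential inequality
which says that, for fixed $V$, no Bayes multiplier can increase quickly with $U$. We show that this forces
the conditional risk to be at most that of one of the two linear estimators $0$ and $cX$.

Section 2 gives a risk formula, the required properties of Bayes estimators, and a comparison
inequality. Section 3 contains the dominance results and examples. Section 4 lists what remains open.

\section{Preliminary results}

\subsection{The risk function}

For $\lambda\ge0$, let $J\sim\text{Poisson}(\lambda^2/2)$ and, given $J$, let
\begin{equation}\label{JBW}
B\sim\text{Beta}\left(\tfrac p2+1+J,\tfrac k2\right)\quad\text{and}\quad W\sim\chi^2_{n+2+2J}
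\quad\text{be independent}.
\end{equation}
Thus $W$ has the noncentral distribution $\chi^2_{n+2}(\lambda^2)$. We write $E_\lambda$ for expectation
with respect to $(J,B,W)$. The following formula rests on classical identities (see Judge and Bock, 1978).

\begin{lemma}\label{risk}
If $\delta=h(U,V)X$ with $h$ bounded and measurable, then
\[
R((\theta,\sigma),\delta)=\lambda^2+E_\lambda\left[(p+2J)\,h(B,\sigma^2W)^2-2\lambda^2\,h(B,\sigma^2W)\right].
\]
\end{lemma}

\begin{proof}
By rescaling, we may take $\sigma=1$. Let $\phi$ be bounded, and let $Q\mid J\sim\chi^2_{p+2+2J}$.
The law of $\|X\|^2$ is the mixture $\chi^2_{p+2J}$, and $E[\chi^2_r\,\phi(\chi^2_r)]=rE\phi(\chi^2_{r+2})$. Hence
\[
E[\|X\|^2\phi(\|X\|^2)]=E[(p+2J)\phi(Q)].
\]
The same mixture representation gives, for $Z\sim N_p(0,I_p)$,
\[
E[\phi(\|Z\|^2)e^{t\theta'Z}]=\sum_{j\ge0}\frac{(t^2\lambda^2/2)^j}{j!}\,E\phi(\chi^2_{p+2j}).
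\]
Differentiating at $t=1$ and multiplying by $e^{-\lambda^2/2}$, we get
$E[\theta'X\,\phi(\|X\|^2)]=\lambda^2E\phi(Q)$. Apply the two identities, for fixed $S^2$, to
$\|\delta-\theta\|^2=\lambda^2+h^2\|X\|^2-2h\,\theta'X$. Finally, $B=Q/(Q+S^2)$ and $W=Q+S^2$
satisfy (\ref{JBW}).
\end{proof}

\subsection{Bayes estimators}

We express the Bayes multiplier as an expectation over an auxiliary integer variable, as Kortbi and
Marchand (2012) did for ratios of hypergeometric functions. Below, $(a)_i=a(a+1)\cdots(a+i-1)$.

\begin{lemma}\label{bayes}
For $\pi\in\Pm$, we have $\delta_\pi=c\,y_\pi(U,V)X$, where $y_\pi$ has the following properties.
\begin{enumerate}
\item[\bf(a)] For each $v>0$, $y_\pi(\cdot,v)$ is continuously differentiable on $[0,1]$, and
$0\le y_\pi(u,v)<1$ for $u>0$.
\item[\bf(b)] For all $u\in[0,1]$ and $v>0$,
\begin{equation}\label{diffineq}
u\,\frac{\partial}{\partial u}y_\pi(u,v)\le\frac p8\,\{1-y_\pi(u,v)\}^2 .
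\end{equation}
\item[\bf(c)] If $\pi$ is a power prior, then $y_\pi(u,v)$ does not depend on $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf(a)} The likelihood is proportional to
$\sigma^{-n}\exp\{-v/(2\sigma^2)-\alpha^2/2+\alpha\omega'x/\sigma\}$, and $\|x\|^2=uv$.
The moment generating function of $\omega$ and its gradient are
\[
E\,e^{\omega'z}=\sum_{i\ge0}\frac{(\|z\|^2/4)^i}{i!\,(p/2)_i},\qquad
E\,[\omega e^{\omega'z}]=z\sum_{i\ge0}\frac{1}{p+2i}\,\frac{(\|z\|^2/4)^i}{i!\,(p/2)_i}.
\]
Let $E^*$ refer to the probability law of $(\alpha,\sigma,M)$, with $M\in\{0,1,\dots\}$, which on
$\{M=i\}$ is proportional to
\begin{equation}\label{latent}
\frac{1}{i!\,(p/2)_i}\left(\frac{\alpha^2uv}{4\sigma^2}\right)^{i}
\sigma^{-n-2}e^{-v/(2\sigma^2)-\alpha^2/2}\,\pi(d\alpha,d\sigma).
\end{equation}
The total mass of (\ref{latent}) is positive, and it is finite for every $u\ge0$. Indeed, the series in
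$i$ is at most $e^{m\sqrt{uv}/\sigma}$, the function $\sigma^{-2}e^{m\sqrt{uv}/\sigma-v/(4\sigma^2)}$ is
bounded, and (\ref{class}) holds at $v/2$. Taking $z=\alpha x/\sigma$ above, we find
$\delta_\pi=E^*[\alpha^2/(p+2M)]\,x$. In other words,
\begin{equation}\label{yrep}
y_\pi=E^*[AG],\qquad A=\frac{\alpha^2}{m^2}\in[0,1],\qquad G=\frac{p}{p+2M}\in(0,1].
\end{equation}
So $y_\pi(\cdot,v)$ is a ratio of everywhere convergent power series, with a denominator that is positive
on $[0,1]$. The value $y_\pi=1$ would require $\alpha=m$ and $M=0$ almost surely, which (\ref{latent})
excludes when $u>0$.

{\bf(b)} Write $y=y_\pi(u,v)$ and $q=E^*A$. As $u$ enters (\ref{latent}) only through $u^i$,
\[
u\,\frac{\partial y}{\partial u}=E^*[AGM]-y\,E^*M .
\]
Since $M=\frac p2(G^{-1}-1)$, the first term equals $\frac p2(q-y)$. For the second, the bound $A\le1$
and the Cauchy--Schwarz inequality give
\[
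y\,E^*M\ \ge\ y\,E^*[AM]=\frac p2\left\{E^*[AG]\,E^*[A/G]-qy\right\}\ \ge\ \frac p2\,q(q-y).
\]
Therefore $u\,\partial y/\partial u\le\frac p2(q-y)(1-q)\le\frac p8(1-y)^2$.

{\bf(c)} Under (\ref{power}), replace $\sigma$ by $\sigma\sqrt v$ in (\ref{latent}). This shows that the
law of $(\alpha,M)$ is free of $v$.
\end{proof}

There is no comparable limit on how quickly $y_\pi$ can increase with $v$. For $v_0\ge0$, define the
preliminary test estimator
\[
\delta^{v_0}=cX\,1\{V>v_0\}.
\]

\begin{lemma}\label{pretest}
For $0<\epsilon<1$, let $\pi_\epsilon$ be the proper boundary uniform prior under which $\sigma$ takes the
two values $\epsilon$ and $1/\epsilon$, with probabilities proportional to
$\sigma^{n+2}e^{v_0/(2\sigma^2)}$. As $\epsilon\to0$, the risk of $\delta_{\pi_\epsilon}$ converges to that
of $\delta^{v_0}$ at every parameter point.
\end{lemma}

\begin{proof}
The estimate $\delta_{\pi_\epsilon}$ is an average of the two conditional posterior means
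$E[\theta\mid x,\sigma]$, with weights proportional to
\[
e^{(v_0-v)/(2\sigma^2)}\;E\,e^{m\omega'x/\sigma}.
\]
The second factor lies between $1$ and $e^{m\|x\|/\sigma}$. So this expression tends to $1$ for
$\sigma=1/\epsilon$. For $\sigma=\epsilon$, it tends to $0$ if $v>v_0$ and to $\infty$ if $v<v_0$.
The conditional mean for $\sigma=\epsilon$ has norm at most $m\epsilon$. The one for $\sigma=1/\epsilon$
tends to $cx$, by (\ref{latent}) and (\ref{yrep}) applied to a point mass, since then $M\to0$ in
probability. Hence $\delta_{\pi_\epsilon}\to\delta^{v_0}$ almost everywhere. As
$\|\delta_{\pi_\epsilon}\|\le c\|X\|$, dominated convergence completes the proof.
\end{proof}

\subsection{A comparison inequality}

A variable $J$ on $\{0,1,\dots\}$ with probabilities $w_j$ is \emph{ultra log-concave} if
$(j+1)w_{j+1}=\rho_jw_j$ for a nonincreasing sequence $\rho_j\ge0$. Poisson variables have constant
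$\rho_j$. The next bound is of a standard type; see Daly and Johnson (2013) for related Poincar\'e inequalities.

\begin{lemma}\label{ulc}
Let $J$ be ultra log-concave. Let $(g_j)$ have bounded increments, with $g_{j+1}-g_j\le e_j$ and
$e_j\ge0$. Then $\Cov(J,g_J)\le E[J]\,E[e_J]$. In particular, $\Var J\le EJ\le\rho_0$.
\end{lemma}

\begin{proof}
All moments of $J$ are finite, since $w_j\le\rho_0^j/j!$. Summing the defining relation gives
$EJ=E\rho_J\le\rho_0$ and $E[J1\{J>j\}]=E[\rho_J1\{J\ge j\}]$. Hence, by monotonicity,
\[
0\le\Cov(J,1\{J>j\})=\Cov(\rho_J,1\{J\ge j\})+w_j\,EJ\le w_j\,EJ .
\]
Now use $g_J=g_0+\sum_j(g_{j+1}-g_j)1\{J>j\}$.
\end{proof}

\begin{lemma}\label{compare}
Let $J$ be ultra log-concave, and let $B\mid J\sim\mathrm{Beta}(\frac p2+1+J,\frac k2)$. If
$y:[0,1]\to[0,1]$ is continuously differentiable and $u\,y'(u)\le\frac p8\{1-y(u)\}^2$ for all $u$, then
\[
E[(p+2J)\,y(B)^2]\le E[p+2J]\;E[y(B)] .
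\]
\end{lemma}

\begin{proof}
Let $B_a\sim\text{Beta}(a,\frac k2)$ and $\phi\in C^1[0,1]$. Comparing densities and then integrating by parts,
\begin{equation}\label{beta}
E\phi(B_{a+1})-E\phi(B_a)=\frac1a\,E\left[\{(a+\tfrac k2)B_a-a\}\phi(B_a)\right]
=\frac1a\,E\left[B_a(1-B_a)\phi'(B_a)\right].
\end{equation}
Put $g_j=E[y(B)^2\mid J=j]$ and $e_j=E[y(B)\{1-y(B)\}\mid J=j]$. For $\phi=y^2$, the hypothesis gives
$u(1-u)\phi'(u)\le\frac p4\,y(u)\{1-y(u)\}$. So (\ref{beta}), with $a=\frac p2+1+j$, yields
$g_{j+1}-g_j\le e_j$. By Lemma \ref{ulc},
\[
E[(p+2J)g_J]=E[p+2J]\,E[g_J]+2\Cov(J,g_J)\le E[p+2J]\,E[g_J+e_J],
\]
and $E[g_J+e_J]=E[y(B)]$.
\end{proof}

We shall apply this lemma conditionally on $W$. With $I_a$ the modified Bessel function, let
\begin{equation}\label{psi}
\psi(t)=\sqrt t\;\frac{I_{n/2+1}(\sqrt t)}{I_{n/2}(\sqrt t)}\quad(t>0),\qquad\psi(0)=0 .
\end{equation}
Part (b) below collects well known properties of this ratio.

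\begin{lemma}\label{psilemma}
Let $(J,B,W)$ be as in (\ref{JBW}), and let $Y=\psi(\lambda^2W)$.
\begin{enumerate}
\item[\bf(a)] Given $W$, the variable $J$ is ultra log-concave, and $E_\lambda[2J\mid W]=Y$.
\item[\bf(b)] For $t>0$,
\begin{equation}\label{riccati}
0<t\psi'(t)\le\psi(t)\le\frac{t}{n+2},\qquad \psi(t)^2+n\psi(t)+2t\psi'(t)=t .
\end{equation}
In particular, $\psi$ increases strictly from $0$ to $\infty$.
\item[\bf(c)] $E_\lambda Y=\lambda^2$ and $\Var Y\le2\lambda^4/(n+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf(a)} Given $\lambda^2W=t$, the probabilities $w_j$ of $J$ are proportional to
$(t/4)^j/\{j!\,\Gamma(\frac n2+1+j)\}$. Thus $\rho_j=t/(2n+4+4j)$, which is nonincreasing. The series for
$I_a$ gives the conditional mean.

{\bf(b)} For this law, $t\psi'(t)=2\Var J>0$, so the inequalities follow from Lemma \ref{ulc}.
Summing $(j+1)(\frac n2+1+j)w_{j+1}=\frac t4w_j$ over $j$ gives $E[2J(2J+n)]=t$, which is the identity.
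Together they imply $t\le\psi^2+(n+2)\psi$, so $\psi$ is unbounded.

{\bf(c)} The mean follows from (a). Let $g_j=E_\lambda[Y\mid J=j]$. Raising $J$ by one adds an
independent $\chi^2_2$ variable to $W$, and $0<\psi'\le1/(n+2)$. Hence
$0\le g_{j+1}-g_j\le2\lambda^2/(n+2)$. By (a) and Lemma \ref{ulc},
$\Var Y=\Cov(2J,Y)=2\Cov(J,g_J)\le2\lambda^4/(n+2)$.
\end{proof}

\section{Dominance results}

Our main result identifies the upper envelope of the risk functions of all spherically symmetric Bayes
estimators. With $W\sim\chi^2_{n+2}(\lambda^2)$ and $a_+=\max(a,0)$, define
\begin{equation}\label{Rbar}
\Rbar(\lambda)=\lambda^2+c\,E_\lambda\left[\left\{m^2-2\lambda^2+c\,\psi(\lambda^2W)\right\}_+\right].
\end{equation}

\begin{theorem}\label{envelope}
Let $p,k\ge1$, $m>0$ and $(\theta,\sigma)\in\Theta(m)$.
\begin{enumerate}
\item[\bf(a)] For every $\pi\in\Pm$, we have $R((\theta,\sigma),\delta_\pi)<\Rbar(\lambda)$.
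\item[\bf(b)] For a suitable $v_0\ge0$, depending on $(\theta,\sigma)$,
\[
\sup_{\pi\in\Pm}R((\theta,\sigma),\delta_\pi)=\Rbar(\lambda)=R((\theta,\sigma),\delta^{v_0}).
\]
The supremum is unchanged if $\pi$ is restricted to proper boundary uniform priors under which $\sigma$
takes two values.
\item[\bf(c)] $\Rbar(\lambda)$ is continuous in $(m,\lambda)$ and nondecreasing in $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Delta(w)=c^2\{p+\psi(\lambda^2w)\}-2c\lambda^2$, so that
$\Rbar(\lambda)=\lambda^2+E_\lambda[\Delta(W)_+]$.

{\bf(a)} Write $y=y_\pi(B,\sigma^2W)$. Given $W$, the variable $J$ is ultra log-concave, the law of $B$
given $J$ is still the one in (\ref{JBW}), and $y_\pi(\cdot,\sigma^2W)$ satisfies (\ref{diffineq}).
Lemma \ref{compare} therefore gives
\[
E_\lambda[(p+2J)\,y^2\mid W]\le\{p+\psi(\lambda^2W)\}\,E_\lambda[y\mid W].
\]
By Lemma \ref{risk},
\[
R((\theta,\sigma),\delta_\pi)\le\lambda^2+E_\lambda\big[\Delta(W)\,E_\lambda[y\mid W]\big].
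\]
Here $0\le E_\lambda[y\mid W]<1$. Moreover $\Delta(W)>0$ with positive probability, because
$\Delta\equiv c^2p$ if $\lambda=0$ and $\Delta(w)\to\infty$ as $w\to\infty$ otherwise. This proves (a).

{\bf(b)} By Lemmas \ref{risk} and \ref{psilemma}, the risk of $\delta^{v_0}$ with $v_0=\sigma^2w$ is
\begin{equation}\label{pretestrisk}
\lambda^2+E_\lambda[\Delta(W)\,1\{W>w\}].
\end{equation}
If $\lambda^2\le m^2/2$, then $\Delta\ge0$, and we set $w_0=0$. Otherwise $\Delta$ increases strictly from
a negative value to $\infty$, and we let $w_0$ be its zero. In both cases (\ref{pretestrisk}) equals
$\Rbar(\lambda)$ at $w=w_0$. Now apply Lemma \ref{pretest} and part (a).

{\bf(c)} Continuity follows from dominated convergence, on writing $W=(Z+\lambda)^2+\chi^2_{n+1}$ with
$Z\sim N(0,1)$. Put $z=\lambda^2$. For $z\le m^2/2$ we have $\Rbar(\lambda)=c^2p+(1-c)^2z$, which is
nondecreasing.

Let $z>m^2/2$. Denote by $P_i$ and $f_i$ the survival function and the density of $\chi^2_{n+2i}(z)$ at $w$.
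The Poisson mixture representation gives
\begin{equation}\label{ids}
\frac{\partial P_i}{\partial z}=\frac{P_{i+1}-P_i}{2}=f_{i+1},\quad
E_\lambda[2J\mid W=w]=\frac{zf_2}{f_1},\quad
E_\lambda[4J(J-1)\mid W=w]=\frac{z^2f_3}{f_1}.
\end{equation}
Hence (\ref{pretestrisk}) equals
\[
r(z,w)=z+c(m^2-2z)P_1+c^2zP_2 .
\]
The zero $w_0=z^{-1}\psi^{-1}((2z-m^2)/c)$ is a differentiable function of $z$. At $w=w_0$ we have
$\partial r/\partial w=0$ and $m^2-2z=-czf_2/f_1$. Therefore, by (\ref{ids}),
\begin{align*}
\frac{d}{dz}\,r(z,w_0)&=1-2cP_1+c^2P_2+c(m^2-2z)f_2+c^2zf_3\\
&=1-2cP_1+c^2P_1+c^2\left\{2f_2-\frac{zf_2^2}{f_1}+zf_3\right\}\\
&=(1-P_1)+(1-c)^2P_1+\frac{4c^2f_1}{z}\,\Var(J\mid W=w_0)\ >\ 0 .\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{criterion}
Parts (a) and (b) give an exact criterion for any benchmark $\delta_0$. All $\delta_\pi$, $\pi\in\Pm$,
dominate $\delta_0$ if and only if $R((\theta,\sigma),\delta_0)\ge\Rbar(\lambda)$ throughout $\Theta(m)$.
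When the criterion fails, there is a proper boundary uniform prior whose Bayes estimator does not
dominate $\delta_0$.
\end{remark}

\begin{corollary}\label{radius}
For $p,k\ge1$, the equation
\begin{equation}\label{mstar}
m^2+\frac{m^4}{p^2}\,E\left[\{\psi(m^2W)-p\}_+\right]=p,\qquad W\sim\chi^2_{p+k+2}(m^2),
\end{equation}
has a unique positive root $m_*=m_*(p,k)$, and the following statements hold.
\begin{enumerate}
\item[\bf(a)] If $m\le m_*$, then $\delta_\pi$ dominates $X$ for every $\pi\in\Pm$. If $m>m_*$, this
fails for some proper boundary uniform prior.
\item[\bf(b)] We have
\[
\frac{4p}{5}\ \le\ p\left(1+\frac{1}{2\sqrt{p+k+2}}\right)^{-1}\ \le\ m_*^2\ <\ p .
\]
\item[\bf(c)] Let $Z\sim N(0,1)$, and let $\zeta\approx0.2760$ be the root of $\zeta=E(Z-\zeta)_+$.
As $p+k\to\infty$ in any manner,
\[
p-m_*^2\ \sim\ \frac{\sqrt2\,\zeta\,p}{\sqrt{3p+k}} .
\]
\end{enumerate}
\end{corollary}

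\begin{proof}
The left side of (\ref{mstar}) is $\Rbar(m)$, which is continuous in $m$ and tends to $0$ with $m$. It is
strictly increasing, because $\psi$ increases and $W$ increases stochastically with $m$. It exceeds $p$ at
$m^2=p$, because $\psi$ is unbounded. So the root exists, is unique, and satisfies $m_*^2<p$.

{\bf(a)} By Remark \ref{criterion} and Theorem \ref{envelope}(c), universal dominance of $X$ is equivalent
to $\Rbar(m)\le p$.

{\bf(b)} For the rest of the proof, take $\lambda=m=m_*$, $Y=\psi(m^2W)$ and $d=p-m^2>0$.
Equation (\ref{mstar}) becomes
\begin{equation}\label{deq}
d=c^2\,E(Y-m^2-d)_+ .
\end{equation}
Since $c<1$, $EY=m^2$ and $2a_+=|a|+a$, the Cauchy--Schwarz inequality gives
$2d\le\sqrt{\Var Y+d^2}-d$. Thus $8d^2\le\Var Y$, and Lemma \ref{psilemma}(c) yields
\begin{equation}\label{dbound}
d\le\frac{m^2}{2\sqrt{n+2}} .
\end{equation}
This is the middle inequality. The first one holds because $n\ge2$.

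{\bf(c)} Put
\[
s_n=m^2\sqrt{\frac{2}{n+2m^2}},\qquad Z_n=\frac{W-n-m^2}{\sqrt{2n+4m^2}} .
\]
Writing $W$ as $(Z+m)^2$ plus an independent $\chi^2_{n+1}$ variable, we see that $Z_n$ converges in law
to $N(0,1)$. By (\ref{riccati}), $Y^2+nY+H=m^2W$ with $0\le H\le2Y$. Subtracting $m^4+nm^2$ from both
sides and factoring, we obtain
\[
\frac{Y-m^2}{s_n}=\frac{n+2m^2}{n+m^2+Y}\left(Z_n-\frac{H}{m^2\sqrt{2n+4m^2}}\right).
\]
As $m^2<n$, Lemma \ref{psilemma}(c) gives $\Var(Y/n)\to0$, so the first factor tends to $1$ in
probability. Also $EH\le2m^2$. Hence $(Y-m^2)/s_n$ converges in law to $N(0,1)$. It is uniformly
integrable, since its mean is $0$ and its variance is at most $(n+2m^2)/(n+2)\le3$.

By (\ref{dbound}), $c\to1$ and $d/s_n$ is bounded. Dividing (\ref{deq}) by $s_n$ shows that every limit
point $t$ of $d/s_n$ satisfies $t=E(Z-t)_+$. The right side decreases in $t$, so $t=\zeta$. Finally,
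$s_n\sim p\sqrt{2/(3p+k)}$.
\end{proof}

\begin{example}
Let $m=\sqrt p$, a radius at which $\delta_{BU,l}$ dominates $X$ for all $l\in[0,n)$. For any $v_0>0$, the
boundary uniform estimators of Lemma \ref{pretest} converge to $X1\{V>v_0\}$. By (\ref{pretestrisk}), the
risk of this limit at $\lambda=m$ is
\[
p+E_m\left[\{\psi(pW)-p\}\,1\{W>v_0/\sigma^2\}\right].
\]
This exceeds $p$, since $\psi(pW)$ has mean $p$ and increases strictly with $W$. So the dominance of $X$
for all $m\le\sqrt p$ depends on the prior chosen for $\sigma$.
\end{example}

\begin{example}
Kortbi and Marchand (2012) plot risks for $(p,k,m)=(5,20,2)$. Their universal result requires
$m\le\sqrt{2.5}\approx1.58$ and does not apply there. Corollary \ref{radius}(b) gives $2.13<m_*<2.24$.
So every $\delta_\pi$ with $\pi\in\Pm$ dominates $X$ in that case.
\end{example}

Power priors cannot produce a threshold in $V$, and for them the gap between $m_*$ and $\sqrt p$
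disappears. For part (b) below, recall from Kortbi and Marchand (2012) that $\delta_{BU,0}=h_{BU}(U)X$, where
\begin{equation}\label{hbu}
h_{BU}(u)=\frac{m^2}{p}\,\frac{F(\frac n2+1,\frac p2+1,\frac{m^2u}{2})}{F(\frac n2+1,\frac p2,\frac{m^2u}{2})},
\qquad F(a,b,z)=\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{z^j}{j!}.
\end{equation}

\begin{theorem}\label{powerthm}
Let $p,k\ge1$, and fix $l<p+k$. Each of the following statements holds if and only if $m\le\sqrt p$.
\begin{enumerate}
\item[\bf(a)] $\delta_\pi$ dominates $X$ for every power prior (\ref{power}) with exponent $l$.
\item[\bf(b)] $h(U)X$ dominates $X$ for every measurable $h$ with $0\le h\le h_{BU}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both classes contain the estimator $0$, obtained in (a) by placing $\nu$ at the origin. Its risk is
$\lambda^2$, so $m\le\sqrt p$ is necessary. Assume now that $m\le\sqrt p$, so that $c\le1$.

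{\bf(a)} By Lemma \ref{bayes}(c), $y_\pi$ is a function of $u$ only. We may then apply Lemma \ref{compare}
to the Poisson variable $J$ itself. With $\bar y=E_\lambda\,y_\pi(B)\in[0,1)$, Lemma \ref{risk} gives
\[
R((\theta,\sigma),\delta_\pi)\le\lambda^2+\bar y\,\{c^2(p+\lambda^2)-2c\lambda^2\}
=(1-\bar y)\,\lambda^2+\bar y\,\{c^2p+(1-c)^2\lambda^2\}.
\]
As $\lambda^2\le p$ and $c^2+(1-c)^2\le1$, this is at most $p$, with strict inequality for $\lambda<m$.

{\bf(b)} Given $B=u$, the probabilities of $J$ are proportional to the terms of the series
$F(\frac n2+1,\frac p2+1,\lambda^2u/2)$. Hence $a_\lambda(u)=E_\lambda[p+2J\mid B=u]$ is at least $p$ and
is nondecreasing in $\lambda$. Since $(p+2j)/(\frac p2+1)_j=p/(\frac p2)_j$, formula (\ref{hbu}) reads
$h_{BU}=m^2/a_m$. It follows that $a_\lambda h\le m^2$ and $h\le1$. By Lemma \ref{risk}, the risk of $h(U)X$ is
\[
\lambda^2+E_\lambda\left[h(B)\{a_\lambda(B)h(B)-2\lambda^2\}\right]\le\lambda^2+(m^2-2\lambda^2)_+
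=\max(\lambda^2,m^2-\lambda^2).
\]
This is at most $p$, with strict inequality for $0<\lambda<m$.
\end{proof}

\begin{remark}
Kortbi and Marchand (2012) note that their radius $\sqrt{p/2}$ also applies when $\sigma$ is known.
There too, the exact radius for spherically symmetric priors is $\sqrt p$. If $\pi$ fixes $\sigma$, then
(\ref{latent}) shows that $y_\pi$ is a function $y(t)$ of $t=uv=\|x\|^2$, and (\ref{diffineq}) becomes
$t\,y'(t)\le\frac p8\{1-y(t)\}^2$. Lemma \ref{compare} then holds with $Q=BW\sim\chi^2_{p+2+2J}$ in place
of $B$. One only replaces (\ref{beta}) by
$E\phi(\chi^2_{2a+2})-E\phi(\chi^2_{2a})=a^{-1}E[\chi^2_{2a}\,\phi'(\chi^2_{2a})]$.
The proof of part (a) is otherwise unchanged.
\end{remark}

We finish by applying the envelope to the maximum likelihood estimator.

\begin{theorem}\label{mlethm}
\begin{enumerate}
\item[\bf(a)] If $p,k\ge1$ and $m^2\le p^2/(7p+8)$, then $\delta_\pi$ dominates $\delta_{\mle}$ for every
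$\pi\in\Pm$.
\item[\bf(b)] Let $p\to\infty$, with $p/(p+k)\to\tau\in[0,1]$ and $m^2/p\to\beta\in(0,\infty)$, and put
\[
\beta_\tau=\frac{2}{3+\tau+\sqrt{(1+\tau)(9+\tau)}} .
\]
If $\beta<\beta_\tau$, then for all large $p$, $\delta_\pi$ dominates $\delta_{\mle}$ for every $\pi\in\Pm$.
If $\beta>\beta_\tau$, then for all large $p$, this fails for some proper boundary uniform prior.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{risk}, the risk of $\delta_{\mle}$ is
\begin{equation}\label{mlerisk}
R_{\mle}(\lambda)=\lambda^2+E_\lambda\left[(p+2J)h_{\mle}(B)^2-2\lambda^2h_{\mle}(B)\right].
\end{equation}
By Remark \ref{criterion}, we have to decide whether $R_{\mle}\ge\Rbar$ on $[0,m]$.

{\bf(a)} Let $\gamma(t)=2/(1+\sqrt{1+4t})$ be the positive root of $t\gamma^2+\gamma=1$. It is convex,
decreasing and at most $1$. By (\ref{mle}), $(nu/m^2)\,g(u)^2+g(u)\ge1$, so
$h_{\mle}(u)\ge\gamma(nu/m^2)$. Also
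\[
nE_\lambda B=nE_\lambda\,\frac{p+2+2J}{n+2+2J}\le p+2+m^2 .
\]
Jensen's inequality now gives $\eta:=E_\lambda h_{\mle}(B)\ge\gamma(t_0)$, where $t_0=1+(p+2)/m^2$.

The assumption on $m$ implies that $c<1/7$ and $t_0\le1+(1-3c)/(4c^2)$. For $\eta_0=2c+c^2/2$, we deduce that
\begin{align*}
t_0\eta_0^2+\eta_0&\le\left(1+\frac c4\right)^2(1-3c+4c^2)+2c+\frac{c^2}{2}\\
&=1-c\left(\frac12-\frac{49}{16}c-\frac{29}{16}c^2-\frac14c^3\right)<1 .
\end{align*}
Hence $\eta\ge\eta_0$. With $\xi=\lambda^2/p\in[0,c]$, formulas (\ref{mlerisk}) and (\ref{Rbar}) give
\[
\frac{R_{\mle}(\lambda)-\lambda^2}{p}\ge\eta(\eta-2\xi)\ge\eta_0(\eta_0-2\xi),\qquad
\frac{\Rbar(\lambda)-\lambda^2}{p}\le c(c-2\xi)_++c^2\xi .
\]
The lower bound is affine in $\xi$ and the upper bound is convex, so it is enough to compare them at the
endpoints. At $\xi=0$ we have $\eta_0^2\ge c^2$, and at $\xi=c$ we have $\eta_0c^2/2\ge c^3$.

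{\bf(b)} Consider any sequence $\lambda\in[0,m]$ with $\lambda^2/p\to\xi\in[0,\beta]$. Then $2J/p\to\xi$ in
$L^1$, and the same holds for its conditional expectation $\psi(\lambda^2W)/p$. Moreover,
$BW/p\to1+\xi$ and $W/n\to1+\tau\xi$ in probability. Multiplying the equation in (\ref{mle}) by $p/n$, we
see that $h_{\mle}(B)\to h_\xi=\min(1,g_\xi)$ in probability, where $g_\xi$ is the positive root of
\begin{equation}\label{gxi}
\frac{g^2}{\beta}+\tau g=\frac{1+\tau\xi}{1+\xi}.
\end{equation}
Consequently,
\begin{equation}\label{limits}
\frac{R_{\mle}(\lambda)-\Rbar(\lambda)}{p}\ \longrightarrow\
h_\xi\{(1+\xi)h_\xi-2\xi\}-\beta\{(1+\xi)\beta-2\xi\}_+ .
\end{equation}
By (\ref{gxi}), $g_\xi$ is nonincreasing in $\xi$. Substituting $\xi=\beta$ and $g=2\beta/(1+\beta)$ in
(\ref{gxi}) shows that $g_\beta-2\beta/(1+\beta)$ has the sign of $1-(3+\tau)\beta-\tau\beta^2$. This is
the sign of $\beta_\tau-\beta$.

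If $\beta<\beta_\tau$, then $\beta<1$, and for every $\xi\in[0,\beta]$,
\[
h_\xi>\frac{2\beta}{1+\beta}\ge\max\left(\beta,\frac{2\xi}{1+\xi}\right).
\]
So the limit in (\ref{limits}) is positive for every $\xi$. If $R_{\mle}(\lambda)<\Rbar(\lambda)$ held for
some $\lambda\le m$ for infinitely many $p$, a subsequence along which $\lambda^2/p$ converges would
contradict this.

If $\beta>\beta_\tau$, then $0<h_\beta<2\beta/(1+\beta)$, and the limit in (\ref{limits}) is negative for
$\lambda=m$.
\end{proof}

\begin{remark}
The critical ratio $\beta_\tau$ decreases from $\beta_0=1/3$ to $\beta_1=\sqrt5-2\approx0.236$. The first
value, which corresponds to $k/p\to\infty$, agrees with the known variance limit of Fourdrinier and
Marchand (2010). The second applies when $k=o(p)$.
\end{remark}

\section{Concluding Remarks}

The universal dominance condition $m^2\le p/2$ of Kortbi and Marchand (2012) can be relaxed to $m^2\le p$
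for power priors, and no further. For arbitrary spherically symmetric priors it can be relaxed to
$m\le m_*$, and no further. The difference between the two answers comes from the unknown scale. A prior
that is split between a very small and a very large $\sigma$ behaves like a preliminary test. Spherical
symmetry cannot simply be dropped at any radius, since a point mass at $(\theta_0,\sigma_0)$ with
$\theta_0\ne0$ gives a constant estimator with unbounded risk.

Two questions are not settled here. First, one may keep the measure $\sigma^{l-1}d\sigma$ but allow the
law of $\alpha$ to vary with $\sigma$. Our results place the best radius against $X$ for this intermediate
class in $[m_*,\sqrt p\,]$, without identifying it. Second, for fixed $(p,k)$, Remark \ref{criterion} is an
exact test for universal dominance of $\delta_{\mle}$, but we have not shown that it reduces to the single
point $\lambda=m$. The radius in Theorem \ref{mlethm}(a) is only sufficient.

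\subsection*{References}
\small
\begin{description}

\item Daly, F. \& Johnson, O. (2013). Bounds on the Poincar\'e constant under negative dependence.
{\it Statistics \& Probability Letters}, {\bf 83}, 511--518.

\item Fourdrinier, D. \& Marchand, \'E. (2010). On Bayes estimators with uniform priors on spheres and
their comparative performance with maximum likelihood estimators for estimating bounded multivariate
normal means. {\it Journal of Multivariate Analysis}, {\bf 101}, 1390--1399.

\item Hartigan, J. (2004). Uniform priors on convex sets improve risk.
{\it Statistics \& Probability Letters}, {\bf 67}, 285--288.

\item Judge, G.G. \& Bock, M.E. (1978). {\it The Statistical Implications of Pre-test and Stein-rule
Estimators in Econometrics}. North-Holland, Amsterdam.

\item Kortbi, O. \& Marchand, \'E. (2012). Estimation of a multivariate normal mean with a bounded signal
to noise ratio. arXiv:1204.6054.

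\item Kubokawa, T. (2005). Estimation of a mean of a normal distribution with a bounded coefficient of
variation. {\it Sankhy\=a}, {\bf 67}, 499--525.

\item Marchand, \'E. \& Perron, F. (2001). Improving on the MLE of a bounded normal mean.
{\it Annals of Statistics}, {\bf 29}, 1078--1093.

\item Moors, J.J.A. (1985). {\it Estimation in Truncated Parameter Spaces}. Ph.D. thesis, Tilburg University.

\end{description}

\end{document}
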